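# Mixing and Matching Client Updates: An Exponential Speedup for Hyperparameter Exploration in Federated Learning, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a server that receives $m$ candidate updates from each of $K$ clients can assemble and validate $m^K$ global models. The FedHOO tuner of Park et al. (2026) rests on this observation, but it comes with no guarantee that the extra evaluations shorten the search. We study this question for validation losses that are convex and Lipschitz in the hyperparameters. We propose FedPPE (Federated Priced-Probe Exploration), which tunes $q$ hyperparameters per client to accuracy $\varepsilon$ in $\mathrm{poly}(q,\log K,1/\varepsilon)$ rounds, with $O(q^2\log K)$ local runs per client in each round. By contrast, methods that validate polynomially many models per round are known to need $K^{\Omega(1)}$ rounds. We also prove that the speedup vanishes at high accuracy. With one sampling-rate per client, two probes, and $\varepsilon\le K^{-4}$, the optimal number of rounds is $\Theta(K\log(1/\varepsilon))$, so $2^K$ validations are worth as much as one gradient. Finally, in large federations with one rate per client, a single round of grid search uses nearly the least possible local training.

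## 1. Introduction

Resampling is a standard remedy for class imbalance, and in FL every client may need its own sampling-rates. The rates interact through aggregation, so they must be tuned jointly, over a space whose dimension grows with the number of clients. Park et al. (2026) observed that linear aggregation offers a shortcut. If every client trains with two probe rates, the server can form the global model for each of the $2^K$ combinations without further training. Their tuner, FedHOO, performs well with five clients, and they describe its advantage in exploration as exponential.

Exponentially many evaluations need not give a shorter search, because they are confined to a product grid. Suppose that all good configurations lie in a narrow valley along which many clients must move together. Almost every combination of probes then leaves the valley and says nothing about where to go. The natural question is whether mixing can make tuning $K$ clients about as fast as tuning one.

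For convex validation losses, we show that the answer depends on the accuracy. If polynomial dependence on $1/\varepsilon$ is allowed, the dependence on $K$ drops to polylogarithmic. The algorithm that achieves this does not select the best combination. It looks for the *worst* combinations while charging each client a price for deviating. At high accuracy, the valley obstruction is real, and no algorithm with a fixed number of probes improves on a cutting-plane method.

We contribute the following results.

1. **An exponential speedup in the number of clients.** FedPPE uses $O(q^3\log^6(K)\,\varepsilon^{-4}\log(1/\varepsilon))$ rounds (Theorem 3.3). The earlier methods known to us need either polynomially many rounds in $K$ or exponentially many probes in $q$. The latter is prohibitive when each class has its own rate.

2. **The exact complexity at high accuracy.** For $q=1$, any fixed number of probes, and $\varepsilon\le K^{-4}$, the optimal number of rounds is $\Theta(K\log(1/\varepsilon))$, even for randomized algorithms (Theorem 3.5).

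3. **Near-optimality of grid search.** In large federations, $m$ probes require $\tilde\Omega(1/(\varepsilon m^{1/q}))$ rounds (Theorem 3.6). For $q=1$, the least total number of local runs per client is therefore $\tilde\Theta(1/\varepsilon)$.

## 2. Related Works

**Hyperparameter Search in FL.** Khodak et al. (2021) speed up federated tuning through weight sharing. Park et al. (2026) formulate joint rate selection as an X-armed bandit (Bubeck et al., 2011) and introduce the mixing step studied here. Evaluating all corners of a box is also the basic step of evolutionary operation (Box, 1957), where each corner costs a separate experiment. We know of no earlier round-complexity bounds for general convex functions when a whole product grid counts as one query.

**Parallel Convex Optimization.** Minimizing an $\ell_\infty$-Lipschitz convex function on the $n$-dimensional cube takes $\Theta(n\log(1/\varepsilon))$ gradient queries (Nemirovski & Yudin, 1983; Braun et al., 2017). With $Q$ queries per round, a small constant accuracy still needs $\Omega((n/\log(nQ))^{1/3})$ rounds (Nemirovski, 1994; Diakonikolas & Guzmán, 2020). Chakrabarty et al. (2023) attain $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds with polynomial $Q$. These lower bounds are vacuous at $Q=2^n$, and these algorithms do not restrict their queries to a small grid. Dong et al. (2022) study sums of low-dimensional functions with separate oracles, whereas our objective is a single black box.

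**Techniques.** Our algorithm borrows entropic smoothing (Nesterov, 2005), coordinate weights based on gradient magnitudes (Duchi et al., 2011; Sherman, 2017), and finite differences at a random point (Lee et al., 2018). Our lower bounds adapt the hard functions of Nemirovski & Yudin (1983) and Nemirovski (1994). Hiding a hard function behind a second function appears in Bubeck et al. (2019), and lower bounds for queries that reveal a ball appear in Carmon et al. (2020). The counting in Lemma A.4 is the Johnson argument for list recovery of codes (see Guruswami, 2004). The new ingredients are the priced surrogate of Section 3.1 and the reduction from product grids to a few small balls.

## 3. Methodology

Client $k\in\{1,\dots,K\}$ has a vector $r_k\in[0,1]^q$ of hyperparameters. Let $f(r)$ be the validation loss of the aggregated model when the clients train with $r=(r_1,\dots,r_K)$. As in the X-armed-bandit formulation, $f$ is a fixed unknown function.

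In one **round**, the server sends each client a set $A_k\subset[0,1]^q$ of at most $m$ **probes**. The client returns one update per probe, and the server observes $f$ on the whole grid $A=A_1\times\dots\times A_K$. FedHOO uses $q=1$ and $m=2$.

An algorithm **reaches accuracy $\varepsilon$** if, for every admissible $f$, its output $\hat r$ satisfies $f(\hat r)\le\min f+\varepsilon$ with probability at least $2/3$. Throughout, $K,m\ge2$ and $0<\varepsilon\le1/2$. The letters $c$ and $C$ without subscripts denote positive absolute constants.

### 3.1. Federated Priced-Probe Exploration

A gradient of a nonsmooth loss may involve only a few clients. Once those clients are corrected, others take their place, so a gradient method ends up serving them one after another. FedPPE replaces $f$ by a surrogate whose gradient is spread over the clients in a way that changes slowly.

Fix an integer $L\ge1$ and set
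$$
\gamma=\frac{\varepsilon}{24},\qquad \Delta=\frac{\gamma}{L},\qquad B=K^{1/L},\qquad \Lambda=1+\ln K,\qquad \mathcal D=[2\gamma,1-2\gamma]^{Kq}.
$$
A client may deviate from its current rates by any vector in
$$
U=\{0\}\cup\{\pm i\Delta e_j:\ 1\le i\le L,\ 1\le j\le q\}.
$$
For $u=(u_1,\dots,u_K)\in U^K$, the *level* of client $k$ is $i_k=\|u_k\|_\infty/\Delta$. Its *load* is
$$
a_k(u)=B^{i_k}/K\in[1/K,1].
$$
For a distribution $\pi$ on $U^K$, let $w_k(\pi)=\mathbb E_{u\sim\pi}\,a_k(u)$. The surrogate is
$$
F(r)=\max_{\pi}\Big\{\mathbb E_{u\sim\pi}f(r+u)-\Delta\sum_{k=1}^K w_k(\pi)\ln\big(Kw_k(\pi)\big)\Big\},\qquad r\in\mathcal D. \tag{1}
$$
The points $r+u$ form a product grid, so one round determines a maximizer $\pi_r$. Ties are broken by a fixed rule.

Gradients are estimated from values. Given a shift $\zeta\in[0,\sigma]^{Kq}$, define
$$
\hat g_{kj}(p)=\frac{f(p+\zeta+he_{kj})-f(p+\zeta)}{h}, \tag{2}
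$$
where $e_{kj}$ is the $j$th coordinate vector of client $k$. With $\Gamma=q\Lambda B$, the remaining parameters are
$$
\delta=\frac{\gamma\Delta}{4\Gamma},\quad N=\Big\lceil\Big(\frac{6\Gamma L}{\gamma}\Big)^2\Big\rceil,\quad S=\Big\lceil\frac{\ln(1/\gamma)}{\delta}\Big\rceil,\quad \sigma=\frac{\gamma\delta}{2K},\quad h=\frac{\gamma\sigma}{4Kq}.
$$

**Algorithm 1: FedPPE**

1. Initialize $r^{(0)}$ at the center of $\mathcal D$.
2. **For** each phase $t=0,\dots,S-1$:
   - Set $r^{(t,1)}=r^{(t)}$ and $\mathcal Q_t=\{r\in\mathcal D:\|r-r^{(t)}\|_\infty\le\delta\}$.
   - **For** each round $i=1,\dots,N$, writing $r=r^{(t,i)}$:
     - The server draws a fresh uniform $\zeta\in[0,\sigma]^{Kq}$.
     - Client $k$ trains with $r_k+v$, $\ r_k+v+\zeta_k$, and $r_k+v+\zeta_k+he_j$, for all $v\in U$ and $j\le q$.
     - The server computes $\pi_r$ and $g=\mathbb E_{u\sim\pi_r}\hat g(r+u)$.
     - If $i=1$, it fixes $W_k=3\Lambda B\,w_k(\pi_r)$ for this phase.
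     - It clips each $g_{kj}$ to $[-W_k,W_k]$, obtaining $\tilde g_{kj}$.
     - It projects $\big(r_{kj}-\delta\tilde g_{kj}/(\sqrt N\,W_k)\big)_{k,j}$ onto $\mathcal Q_t$, obtaining $r^{(t,i+1)}$.
   - Set $r^{(t+1)}=\frac1N\sum_{i=1}^N r^{(t,i)}$.
3. **Return** $r^{(S)}$.

### 3.2. Pricing of Probes

The derivative of the penalty in (1) acts as a price per unit of load. Raising a client by one level increases $f$ by at least $\Delta$ times the size of that client's gradient, and it multiplies the client's load by $B$. At a maximizer no such raise is profitable. Each client's load therefore bounds its gradient, up to the factor $\Lambda B$.

The loads sum to at most $L+1$, and strict convexity of the penalty makes their averages change slowly with $r$. The weights $W_k$ thus remain essentially valid for a whole phase, and their sum is only $O(L\Lambda B)$. After dividing by these weights, all clients can move at once.

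### 3.3. Theoretical Convergence Analysis

We use two assumptions.

**Assumption 3.1 (Convexity).** The function $f$ is convex on $[0,1]^{Kq}$.

**Assumption 3.2 (Lipschitz continuity).** For all $r,r'$, we have $|f(r)-f(r')|\le\|r-r'\|_\infty$.

Assumption 3.2 covers both averages and maxima of 1-Lipschitz client effects. It does not suffice alone: a dip of depth $2\varepsilon$ can hide in any of $\lfloor1/(4\varepsilon)\rfloor^{Kq}$ disjoint open cubes, and a round meets at most $m^K$ of them. All proofs are in Appendix A.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. For every integer $L\ge1$, FedPPE reaches accuracy $\varepsilon$ with $m=(2qL+1)(q+2)$ probes and*
$$
T=O\big((qL\log K)^3\,K^{3/L}\,\varepsilon^{-4}\log(1/\varepsilon)\big)
$$
*rounds. In particular, $L=\lceil\log_2K\rceil$ gives*
$$
m=O(q^2\log K),\qquad T=O\big(q^3\log^6(K)\,\varepsilon^{-4}\log(1/\varepsilon)\big).
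$$

For fixed $q$ and $\varepsilon$, a constant number of probes already gives any desired positive exponent of $K$. If the server stores updates computed from the same model, it can collect the probes two at a time, as in FedHOO, using $\lceil m/2\rceil$ times as many rounds.

The exponential validation batch is necessary for this speedup. By the parallel lower bound quoted in Section 2, any method with $\mathrm{polylog}(K)$ batches must use a batch of at least $\exp(K/\mathrm{polylog}\,K)$ models.

### 3.4. Limits of Mixing and Matching

Both assumptions remain in force. We first record what classical cutting planes give in this model.

**Proposition 3.4.** *Accuracy $\varepsilon$ can be reached*

*(a) with $q+1$ probes and $O(Kq\log(1/\varepsilon))$ rounds;*

*(b) for $q=1$, with $O(1/\varepsilon)$ probes and one round, inspecting only $O(K^2\log(1/\varepsilon))$ adaptively chosen points of the grid.*

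For $q=1$, method (a) uses two probes and reads only $K+1$ of the $2^K$ available values. At high accuracy, the other values cannot improve its order of complexity.

**Theorem 3.5.** *Let $q=1$, $K\ge Cm^4$, and $\varepsilon\le K^{-4}$. Every randomized algorithm with $m$ probes that reaches accuracy $\varepsilon$ in $T$ rounds has*
$$
T\ge\frac{c\,K\log(1/\varepsilon)}{m^4}.
$$
*For every fixed $m\ge2$, the optimal number of rounds in this regime is therefore $\Theta(K\log(1/\varepsilon))$.*

The next theorem shows that Theorem 3.3 must have polynomial dependence on $1/\varepsilon$.

**Theorem 3.6.** *Let $\Lambda_0=\ln(2qm/\varepsilon)$ and $K\ge Cm^2\varepsilon^{-3}\Lambda_0^2$. Every randomized algorithm with $m$ probes that reaches accuracy $\varepsilon$ in $T$ rounds has*
$$
T+1\ge\frac{c}{\varepsilon\,m^{1/q}\sqrt{\Lambda_0}}.
$$

A uniform grid with $m=\lceil1/(2\varepsilon)\rceil^q$ succeeds in one round, so the bound is tight at that endpoint up to $\sqrt{\Lambda_0}$. For $q=1$ and $K\ge C\varepsilon^{-5}\log^2(1/\varepsilon)$, it gives
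$$
mT=\Omega\Big(\frac{1}{\varepsilon\sqrt{\log(1/\varepsilon)}}\Big).
$$
Proposition 3.4(b) is thus nearly optimal in local training.

Storing every past update does not remove the obstruction. Such an algorithm with two new probes per round has $m\le2T$, so it needs $\tilde\Omega(\varepsilon^{-q/(q+1)})$ rounds when $K$ is large.

## 4. Conclusion

For convex validation losses, mixing client updates reduces the number of tuning rounds from polynomial to polylogarithmic in the number of clients. With a fixed number of probes, this advantage disappears once the target error is a sufficiently small power of $1/K$.

These results concern an oracle model with a fixed convex loss and exact evaluations. They do not cover FedHOO's practice of changing the global model during the search, and FedPPE uses exponential computation at the server. We have not determined the optimal exponent of $1/\varepsilon$ in Theorem 3.3, which lies between 1 and 4. It also remains open whether two probes without storage allow $\mathrm{polylog}(K)$ rounds at constant accuracy.

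## A. Proof

### A.1. Supplementary Lemmas

We call $y$ a *$\nu$-subgradient* of a function $\phi$ at $p$ if $\phi(z)\ge\phi(p)+\langle y,z-p\rangle-\nu$ throughout the domain of $\phi$.

**Lemma A.1 (Gradients from values).** *Let $0<h\le\sigma$, let $p+[0,2\sigma]^{Kq}$ lie in the cube, and let $\zeta$ be uniform on $[0,\sigma]^{Kq}$. Almost surely, $y=\nabla f(p+\zeta)$ exists, satisfies $\|y\|_1\le1$, and is a $2\sigma$-subgradient at every point of the cube within $\ell_\infty$-distance $\sigma$ of $p+\zeta$. Moreover,*
$$
\mathbb E\|\hat g(p)-y\|_1\le 2Kqh/\sigma.
$$

*Proof.* A convex function is differentiable almost everywhere, and Assumption 3.2 gives $\|y\|_1\le1$. Moving the base point of the gradient inequality by at most $\sigma$ changes both the function value and the linear term by at most $\sigma$.

Fix all coordinates of $\zeta$ except one, with value $t$, and let $\phi(t)=f(p+\zeta)$. By convexity, the error in this coordinate lies between $0$ and $\phi'(t+h)-\phi'(t)$ for almost every $t$. The mean of this upper bound is
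$$
\frac{\phi(\sigma+h)-\phi(\sigma)-\phi(h)+\phi(0)}{\sigma}\le\frac{2h}{\sigma}.
$$
Summing over coordinates proves the claim. ∎

**Lemma A.2 (The surrogate).** *Let $r,r'\in\mathcal D$, $w=w(\pi_r)$, and $w'=w(\pi_{r'})$.*

*(a) $F$ is convex and 1-Lipschitz in $\ell_\infty$, and $f\le F\le f+\gamma$ on $\mathcal D$.*

*(b) $\sum_kw_k\le L+1$.*

*(c) $\sum_k(w'_k-3w_k)_+\le2\|r-r'\|_\infty/\Delta$.*

*(d) For each $u$ in the support of $\pi_r$, let $y(u)$ be a $2\sigma$-subgradient of $f$ at $r+u$ with $\|y(u)\|_1\le1$. Then $\bar y=\mathbb E_{\pi_r}y(u)$ is a $2\sigma$-subgradient of $F$ at $r$, and $\|\bar y_k\|_\infty\le\Lambda Bw_k$ for every $k$.*

*Proof.* (a) The function $F$ is a maximum of convex 1-Lipschitz functions. The penalty in (1) is nonnegative and vanishes for the point mass at $u=0$. Also, $\|u\|_\infty\le L\Delta=\gamma$ for all $u\in U^K$. These facts give both inequalities.

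For the other parts, let $c_k=1+\ln(Kw_k)\in[1,\Lambda]$. The first-order condition for (1) on the probability simplex says that every $u$ in the support of $\pi_r$ maximizes
$$
f(r+u)-\Delta\sum_kc_ka_k(u)\quad\text{over }U^K. \tag{3}
$$

(b) Comparing such a $u$ with $0$ in (3) gives
$$
\Delta\sum_kc_k\big(a_k(u)-1/K\big)\le f(r+u)-f(r)\le L\Delta.
$$
Since $c_k\ge1$ and $a_k(u)\ge1/K$, we get $\sum_ka_k(u)\le L+1$. Averaging over $u$ proves (b).

(c) Let $c'_k=1+\ln(Kw'_k)$. Applying (3) at $r$ and at $r'$ gives
$$
\begin{aligned}
\mathbb E_{\pi_r}f(r+u)-\mathbb E_{\pi_{r'}}f(r+u)&\ge\Delta\sum_kc_k(w_k-w'_k),\\
\mathbb E_{\pi_{r'}}f(r'+u)-\mathbb E_{\pi_r}f(r'+u)&\ge\Delta\sum_kc'_k(w'_k-w_k).
\end{aligned}
$$
Adding these and using Assumption 3.2, we obtain
$$
\Delta\sum_k(w'_k-w_k)\ln(w'_k/w_k)\le2\|r-r'\|_\infty.
$$
Every summand is nonnegative, and the logarithm exceeds $1$ when $w'_k\ge3w_k$. This proves (c).

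(d) Using $\pi_r$ as a candidate in the definition of $F(z)$ gives $F(z)\ge F(r)+\langle\bar y,z-r\rangle-2\sigma$.

It remains to show $\|y_k(u)\|_\infty\le\Lambda Ba_k(u)$ for every $u$ in the support. If client $k$ has level $L$, then $a_k(u)=1$ and the bound is immediate.

Suppose its level is $i<L$. Choose a signed coordinate vector $e$ with $\langle y_k(u),e\rangle=\|y_k(u)\|_\infty$, and form $u'$ by replacing $u_k$ with $(i+1)\Delta e$. Since $\langle y_k(u),u_k\rangle\le i\Delta\|y_k(u)\|_\infty$, the subgradient inequality and (3) give
$$
\Delta\|y_k(u)\|_\infty-2\sigma\le f(r+u')-f(r+u)\le\Delta c_k(B-1)a_k(u).
$$
Our parameters satisfy $2\sigma\le\Delta/K\le\Delta c_ka_k(u)$. Hence $\|y_k(u)\|_\infty\le Bc_ka_k(u)\le\Lambda Ba_k(u)$. Averaging proves (d). ∎

The next two lemmas construct the valley used in both lower bounds.

**Lemma A.3 (Embedding).** *Let $\Xi$ be compact and convex, let $E:\Xi\to\mathbb R^{Kq}$ be affine, and let $\tau>0$. For a continuous convex $\psi:\Xi\to[0,1]$ and a finite set $A$ in the cube, define*
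$$
f_\psi(r)=\min_{\xi\in\Xi}\max\big\{\|r-E(\xi)\|_\infty,\ \tau\psi(\xi)\big\},\qquad
Z(A)=\{\xi\in\Xi:\operatorname{dist}_\infty(E(\xi),A)\le\tau\}.
$$
*Then $f_\psi$ satisfies Assumptions 3.1 and 3.2, and its values on $A$ depend only on $\psi|_{Z(A)}$. If $f_\psi(r)\le\theta\tau$ with $\theta\le1$, then some $\xi\in Z(\{r\})$ has $\psi(\xi)\le\theta$.*

*Proof.* The maximum is jointly convex in $(r,\xi)$ and 1-Lipschitz in $r$. Minimizing over $\xi$ preserves both properties in $r$. If $r\in A$ and $\xi\notin Z(A)$, the first term exceeds $\tau$, so the maximum does not depend on $\psi(\xi)$. For the last claim, take a minimizing $\xi$. ∎

**Lemma A.4 (A grid meets the valley in few places).** *There is an absolute constant $C_0\ge1$ with the following property. Let $d\ge3$, $b\ge C_0m^2d\ln(2qm)$, and $\lambda=(4m)^{-1/q}$. There are matrices $G_1,\dots,G_b\in\mathbb R^{q\times d}$ with unit rows such that the following holds for all $\alpha,\tau>0$ and $\Xi\subset\mathbb R^d$. If*
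$$
E(\xi)=\big(\tfrac12\mathbf 1+\alpha G_k\xi\big)_{k\le b},
$$
*then for every grid $A$ with at most $m$ probes for each of the $b$ clients, $Z(A)$ is covered by fewer than $2m$ Euclidean balls centered in $Z(A)$, each of radius*
$$
\varrho=\frac{2\tau\sqrt d}{\alpha\lambda}.
$$

*Proof.* Draw all rows independently and uniformly from the unit sphere. A coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$. For a fixed unit vector $\xi$, the event $\|G_k\xi\|_\infty\le\lambda/\sqrt d$ therefore has probability at most $\lambda^q=1/(4m)$.

We apply the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5). It states that if a family of events cuts out at most $M$ subsets of any $b$ points, then some empirical frequency deviates from its probability by more than $t$ with probability at most $8Me^{-bt^2/32}$. Here the subset cut out by $\xi$ is determined by its face in an arrangement of $2qb$ hyperplanes in $\mathbb R^d$, so $M\le(Cqb/d)^d$. For $t=1/(4m)$ and large $C_0$, the failure probability is less than one. We may thus fix matrices satisfying
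$$
\#\big\{k:\|G_k\xi\|_\infty\le\lambda\|\xi\|_2/\sqrt d\big\}\le\frac{b}{2m}\qquad\text{for all }\xi\ne0. \tag{4}
$$

Suppose that $Z(A)$ contains $2m$ points at pairwise distances greater than $\varrho$. For each client $k$, assign each point $\xi$ a probe within $\tau$ of $E(\xi)_k$. There are at most $m$ probes, so at least $m$ pairs of points receive the same probe.

There are fewer than $2m^2$ pairs in total. Hence some pair $\xi,\xi'$ shares a probe at more than $b/(2m)$ clients. At each of these clients,
$$
\|G_k(\xi-\xi')\|_\infty\le\frac{2\tau}{\alpha}=\frac{\lambda\varrho}{\sqrt d}<\frac{\lambda\|\xi-\xi'\|_2}{\sqrt d},
$$
which contradicts (4). A maximal subset of $Z(A)$ with pairwise distances greater than $\varrho$ now supplies the centers. ∎

### A.2. Proof of Theorem 3.3

Each client receives $(2qL+1)(q+2)$ probes. They lie in the cube because $L\Delta+2\sigma\le2\gamma$.

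Fix a phase and condition on its starting point $r$. Write $r^i$ for its iterates, $r^+$ for their average, and $\mathcal Q$ for its box. Let $g^i$ and $\tilde g^i$ be the estimates before and after clipping, and let
$$
\bar y^i=\mathbb E_{u\sim\pi_{r^i}}\nabla f(r^i+u+\zeta^i).
$$

**(1) Gradient error.** By Lemmas A.1 and A.2(d), $\bar y^i$ is a $2\sigma$-subgradient of $F$ at $r^i$, and $|\bar y^i_{kj}|\le\Lambda Bw_k(\pi_{r^i})$. By Lemma A.2(c), clipping $\bar y^i$ at the levels $W_k$ changes it in $\ell_1$ by at most
$$
q\Lambda B\sum_k\big(w_k(\pi_{r^i})-3w_k(\pi_r)\big)_+\le\frac{2\Gamma\delta}{\Delta}=\frac\gamma2.
$$
The distribution $\pi_{r^i}$ does not depend on $\zeta^i$. Lemma A.1 therefore gives $\mathbb E\|g^i-\bar y^i\|_1\le2Kqh/\sigma=\gamma/2$. Clipping is nonexpansive in each coordinate, so
$$
\mathbb E\|\tilde g^i-\bar y^i\|_1\le\gamma. \tag{5}
$$

**(2) Progress within a phase.** Fix $z\in\mathcal Q$ and let $\eta_k=\delta/(\sqrt N\,W_k)$. Projection onto a box acts coordinatewise, so
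$$
\tilde g^i_{kj}(r^i_{kj}-z_{kj})\le\frac{(r^i_{kj}-z_{kj})^2-(r^{i+1}_{kj}-z_{kj})^2}{2\eta_k}+\frac{\eta_kW_k^2}{2}.
$$
Since $|r^1_{kj}-z_{kj}|\le\delta$, the sum over $i$ is at most $\delta W_k\sqrt N$. Lemma A.2(b) gives $q\sum_kW_k\le6\Gamma L$, and hence
$$
\frac1N\sum_{i=1}^N\langle\tilde g^i,r^i-z\rangle\le\frac{6\Gamma L\delta}{\sqrt N}\le\gamma\delta. \tag{6}
$$
Combine (5) and (6) with convexity of $F$ and $\|r^i-z\|_\infty\le2\delta$. This yields
$$
\mathbb E F(r^+)-F(z)\le\gamma\delta+2\gamma\delta+2\sigma\le4\gamma\delta. \tag{7}
$$

**(3) Progress across phases.** Let $r^\star$ minimize $F$ on $\mathcal D$. The point $z=(1-\delta)r+\delta r^\star$ lies in $\mathcal Q$. By (7) and convexity,
$$
\mathbb E F(r^+)-F(r^\star)\le(1-\delta)\big(F(r)-F(r^\star)\big)+4\gamma\delta.
$$
The initial gap is at most $1$, so the expected gap after $S$ phases is at most $5\gamma$. Every point of the cube is within $2\gamma$ of $\mathcal D$, so Lemma A.2(a) gives $F(r^\star)\le\min f+3\gamma$. Therefore
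$$
\mathbb E f(r^{(S)})-\min f\le8\gamma=\varepsilon/3.
$$
Markov's inequality gives success probability at least $2/3$. The number of rounds is $SN=O(\Gamma^3L^3\gamma^{-4}\log(1/\gamma))$, as claimed. ∎

### A.3. Proof of Proposition 3.4

In this proof, set $\gamma=\varepsilon/5$ and $\mathcal D'=[0,1-\gamma]^{Kq}$. Suppose that at any $p\in\mathcal D'$ we can obtain a $\gamma$-subgradient $g$ and an estimate of $f(p)$ with error at most $\gamma$.

Starting from $\mathcal D'$, repeatedly query the centroid $p$ of the current body and retain the part where $\langle g,z-p\rangle\le0$. If $g=0$, stop, since then $f(p)\le\min f+\gamma$. Otherwise, a cut through the centroid retains at most a $1-1/e$ fraction of the volume (Grünbaum, 1960).

Consider the copy of $\mathcal D'$ scaled by $\gamma$ about a minimizer of $f$ on $\mathcal D'$. After $O(Kq\log(1/\gamma))$ steps, some point $z$ of this copy has been removed. At the step that removes it,
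$$
f(p)\le f(z)+\gamma\le\min f+3\gamma.
$$
The centroid with the smallest estimated value therefore has error at most $5\gamma=\varepsilon$.

To implement the queries, take $\sigma=\gamma/8$. In (a), let $p'=p$ and draw a fresh $\zeta$ at each step. In (b), round $p$ down to a point $p'\in\sigma\mathbb Z^K$ and use a single $\zeta$ throughout. Use $\hat g(p')$ and $f(p'+\zeta)$ as the estimates.

In both cases $\|p'+\zeta-p\|_\infty\le\sigma$. By Lemma A.1, the estimates are accurate enough whenever the finite-difference error is at most $\gamma/2$ in $\ell_1$. For sufficiently small $h$, this holds at every query with probability at least $2/3$. This follows from Markov's inequality and a union bound, over the steps in (a) and over all lattice points of $\mathcal D'$ in (b).

Case (a) uses $q+1$ probes per step. In case (b), the $O(1/\varepsilon)$ possible probes of each client are known in advance, and each step reads $K+1$ values. ∎

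### A.4. Proof of Theorem 3.5

In both lower bounds we fix the algorithm's randomness and show that it fails with probability at least $4/5$ on a random instance. We treat its output as an additional round whose grid is a single point.

**(1) The instance.** Set
$$
d=\Big\lfloor\frac{K}{C_0m^2\ln(2m)}\Big\rfloor,\qquad D=\Big\lfloor\frac{\log_2(1/\varepsilon)}{80}\Big\rfloor,\qquad P=dD,\qquad \kappa=16^{-D-1},\qquad \varrho=\frac{\kappa}{P^2}.
$$
For large $C$, the hypotheses give $d\ge3$ and $\varepsilon\le2^{-96}$, so $D\ge1$. Apply Lemma A.4 with
$$
b=K,\qquad \Xi=[-1,1]^d,\qquad \alpha=\frac{1}{2\sqrt d},\qquad \tau=\frac{\varrho}{16md}.
$$
Then $E(\Xi)$ lies in the cube, and the covering balls have radius $\varrho$. Using $md^3\le K^3\le\varepsilon^{-3/4}$ and $D^2\le4^D$, we obtain
$$
\tau\kappa=\frac{16^{-2D-3}}{md^3D^2}\ge2^{-10D-12}\varepsilon^{3/4}\ge2^{-12}\varepsilon^{7/8}\ge\varepsilon. \tag{8}
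$$

For $i\le d$ and $t\le D$, draw independent uniform signs $s_{i,t}\in\{\pm1\}$ and uniform offsets $\omega_{i,t}\in[0,\kappa]$. Let $x_{i,t}=\sum_{j\le t}s_{i,j}4^{-j}$, with $x_{i,0}=0$. Define $P$ affine *pieces* and their maximum by
$$
\ell_{i,t}(\xi)=4^{-t}\Big(\tfrac12\,4^{-t}-s_{i,t}(\xi_i-x_{i,t-1})\Big)+\omega_{i,t},\qquad
\psi=\max\Big\{0,\max_{i,t}\ell_{i,t}\Big\}.
$$
The pieces are 1-Lipschitz, and $0\le\psi\le1$ on $\Xi$. The instance is $f_\psi$.

At the point with coordinates $\xi_i=x_{i,D}$, we have $s_{i,t}(\xi_i-x_{i,t-1})\ge\frac23 4^{-t}$, so $\psi\le\kappa$ there. Thus $\min f_\psi\le\tau\kappa$. By (8) and Lemma A.3, success requires
$$
\psi(\xi)\le2\kappa\quad\text{for some }\xi\in Z(\{\hat r\}). \tag{9}
$$

Define the upper bound
$$
\bar\ell_{i,t}(\xi)=4^{-t}\Big(\tfrac12\,4^{-t}+|\xi_i-x_{i,t-1}|\Big)+\omega_{i,t}.
$$
It does not depend on $s_{i,t}$, and it equals $\ell_{i,t}(\xi)$ for at least one value of that sign. Since $|x_{i,t}-x_{i,t-1}|=4^{-t}$, we have
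$$
\bar\ell_{i,t}\ge8\kappa,\qquad \bar\ell_{i,t+1}\le\bar\ell_{i,t}-\tfrac7{32}16^{-t}+\kappa\le\bar\ell_{i,t}. \tag{10}
$$

**(2) A simulation.** We reveal the pieces of each coordinate in increasing order of $t$. Call the first unrevealed piece of a coordinate a *frontier* piece. Let $\psi^-$ be the maximum of $0$ and the revealed pieces.

Given the grid of a round, process its centers from Lemma A.4 one at a time. At a center $\xi$, repeat the following step while some frontier piece has $\bar\ell_{i,t}(\xi)>\psi^-(\xi)$: reveal the frontier piece with the largest $\bar\ell_{i,t}(\xi)$, breaking ties by index. After processing all centers, answer the round using $f_{\psi^-}$.

Let $Q=2m(T+1)$, which bounds the total number of centers. Suppose that $Q\le P/20$.

**(3) Few pieces are revealed.** Each newly revealed sign is uniform given the past. With probability at least $1/2$, the revealed piece attains its upper bound at $\xi$. By (10) and the choice of the piece, the loop for that center then ends.

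The expected number of revealed pieces is therefore at most $2Q$. By Markov's inequality, some piece remains unrevealed with probability at least $9/10$. In that case, (10) and the stopping rule give $\psi\ge8\kappa$ at every center. Hence $\psi\ge7\kappa$ on every covering ball, which rules out (9) in the simulated run.

**(4) The simulation is faithful.** Call a piece *bad* if, when the loop at some center $\xi$ ends, it is a frontier piece and
$$
\psi^-(\xi)-2\varrho<\bar\ell_{i,t}(\xi)\le\psi^-(\xi). \tag{11}
$$
Fix all randomness except $\omega_{i,t}$. Until this piece is revealed, the simulation coincides with the run in which the piece is never eligible to be revealed. That run does not depend on $\omega_{i,t}$.

Condition (11) therefore places $\omega_{i,t}$ in one of at most $Q$ fixed intervals of length $2\varrho$. The probability that any piece is bad is at most $2PQ\varrho/\kappa\le1/10$.

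If no piece is bad, then by (10) every unrevealed piece lies at least $2\varrho$ below $\psi^-$ at each center when its loop ends. Both functions are 1-Lipschitz, so $\psi^-=\psi$ on the ball around that center. Revealing further pieces preserves this equality. By Lemma A.3, every simulated answer is then the true answer.

**(5) Conclusion.** If $Q\le P/20$, the algorithm fails with probability at least $4/5$. A successful algorithm thus has
$$
T+1>\frac{dD}{40m}\ge\frac{cK\log(1/\varepsilon)}{m^4}.
$$
For large $C$ the right-hand side is at least $2$, which gives the bound on $T$. Proposition 3.4(a) supplies the matching upper bound. ∎

### A.5. Proof of Theorem 3.6

Let $J=T+1$. We may assume $J\le1/\varepsilon$, since otherwise the bound is immediate.

**(1) The instance.** Set
$$
\varrho=\frac1{12J},\qquad d=\big\lceil2\varrho^{-2}\ln(40mJ^2)\big\rceil,\qquad b=\big\lceil C_0m^2d\ln(2qm)\big\rceil,\qquad \Lambda_1=\ln(20Jbq).
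$$
Then $\Lambda_1=O(\Lambda_0)$, and the hypothesis on $K$ gives $Jb\le K$. Form $J$ disjoint blocks of $b$ clients. The instance does not depend on the remaining clients.

On each block, use the embedding of Lemma A.4 on the unit Euclidean ball, with
$$
\alpha=\sqrt{\frac{d}{8\Lambda_1}},\qquad \tau=\frac{\lambda\varrho}{2\sqrt{8\Lambda_1}}.
$$
The covering balls again have radius $\varrho$. Let $\Xi$ be the product of the $J$ unit balls, and let $E$ be the product embedding.

Draw independent uniform unit vectors $z_1,\dots,z_J\in\mathbb R^d$ and define
$$
\ell_j(\xi)=\tfrac12-\tfrac12\langle z_j,\xi_j\rangle-2\varrho j,\qquad \psi_t=\max\{0,\ell_1,\dots,\ell_t\}.
$$
Each $\psi_t$ takes values in $[0,1]$. The instance is $f_{\psi_J}$.

We use the spherical cap bound
$$
\Pr\big(|\langle z_j,v\rangle|>\theta\big)\le2e^{-d\theta^2/2}\qquad\text{for fixed }v\text{ with }\|v\|_2\le1. \tag{12}
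$$
Apply it to the $Jbq$ rows of the embedding with $\theta=\sqrt{2\Lambda_1/d}$. Since $\alpha\theta=1/2$, the point $E(z_1,\dots,z_J)$ lies in the cube with probability at least $9/10$. On that event $\min f_{\psi_J}=0$.

**(2) Each round reveals one block.** Simulate the algorithm by answering round $t$ using $f_{\psi_t}$. The grid $A$ of round $t$ then depends only on $z_1,\dots,z_{t-1}$. The set $Z(A)$ is a product over blocks, and Lemma A.4 covers each factor by fewer than $2m$ balls.

Apply (12) with $\theta=\varrho$ and take a union bound over at most $2mJ^2$ centers. With probability at least $9/10$, for all $t$ and all $j\ge t$, every center $v$ of block $j$ in round $t$ satisfies $|\langle z_j,v\rangle|\le\varrho$.

On this event, in round $t$ we have $|\langle z_j,\xi_j\rangle|\le2\varrho$ for all $\xi\in Z(A)$ and $j\ge t$. Hence, on $Z(A)$,
$$
\ell_t\ \ge\ \tfrac12-\varrho-2\varrho t\ \ge\ \ell_j\qquad\text{for all }j>t.
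$$
The middle expression is at least $\frac12-3\varrho J=\frac14$. Thus $\psi_t=\psi_J\ge1/4$ on $Z(A)$. By Lemma A.3, the simulation agrees with the real run, and the output satisfies $f_{\psi_J}(\hat r)\ge\tau/4$.

**(3) Conclusion.** With probability at least $4/5$, the error is at least $\tau/4$. Reaching accuracy $\varepsilon$ therefore requires
$$
\varepsilon\ge\frac\tau4=\frac{(4m)^{-1/q}}{96J\sqrt{8\Lambda_1}}.
$$
Rearranging and using $\Lambda_1=O(\Lambda_0)$ proves the theorem. ∎
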